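# Variable Selection by Lasso Iterations under Arbitrary Collinearity

Claude

*Autonomous unpublished manuscript*

**Abstract—** The paper studies what repeated reweighting of the Lasso can achieve on a fixed data record with arbitrarily collinear regressors. A rate-limited form of the RIVAL algorithm of Bai, Li and Kump is shown to find the \(d\) relevant variables once their population \(t\)-statistics exceed about \(d\) times a Bonferroni threshold. No eigenvalue or incoherence condition is imposed. If only \(k\) reweightings are allowed, the required signal is multiplied by the \(k\)th root of a collinearity index. Both the \(k\)th root and the factor \(d\) are proved unavoidable for every scheme that gives smaller weights to larger estimates, and the optimal error exponent is obtained. The main tool is a sharp bound on individual Lasso coefficients that depends on neither the design nor the dimension. The original RIVAL is also proved to work without orthogonality.

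## I. INTRODUCTION

Let the data be generated by the linear system
\[ y=X\beta^*+v, \tag{1}\]
where \(X=(X_1,\dots,X_p)\in\mathbb R^{n\times p}\) is deterministic and \(v\) has iid entries with mean zero and variance \(\sigma^2\). The goal is to find \(A^*=\{j:\beta_j^*\ne0\}\), a set of unknown size \(d\ge1\). The weighted Lasso [12] minimizes
\[ \|y-X\beta\|^2+\lambda\sum_{j=1}^p w_j|\beta_j|. \tag{2}\]
A reweighting scheme solves (2) repeatedly on the same data, with weights \(w(0),w(1),\dots\). We write \(\beta(k)\) for the solutions and \(A(k)\) for their supports.

The results are stated in terms of
\[ s_j=\frac1{\operatorname{dist}(X_j,\operatorname{span}\{X_i:i\ne j\})},\qquad t_j=\frac{|\beta_j^*|}{\sigma s_j},\qquad \kappa=\sum_{j\in A^*}s_j . \tag{3}\]
Here \(\sigma s_j\) is the standard error of the least squares estimate of \(\beta_j^*\), so \(t_j\) is its population \(t\)-statistic. For stationary regressors \(t_j^2\) grows in proportion to \(n\). For columns of unit norm, \(s_j^2\) is the variance inflation factor, and we call \(\kappa\) the collinearity index.

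With equal weights, the Lasso needs the irrepresentable condition [15]. Reweighting was introduced to avoid it, either once, as in the adaptive Lasso [17], or repeatedly [5], [7], [18]. The known guarantees replace that condition by another one on the conditioning of \(X\). Examples are sparse or restricted eigenvalues [9], [13], [14], a robust null space property [3], and a bound involving the ratio of the extreme eigenvalues of \(X^TX\) [16]. The analysis of concave penalties in [10] likewise assumes restricted strong convexity.

Bai, Li and Kump [1] argued that iterating at a fixed \(n\) improves selection, and proposed the RIVAL for this purpose. They proved set convergence for orthogonal regressors and observed in simulations that it seems to hold more widely. This leaves three questions. For which designs do Lasso iterations work? How strong must the signal be? What does each further iteration gain?

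Our approach is to prevent the weights of the irrelevant variables from depending on the noise. We show that a Lasso with deterministic weights, applied to Gaussian noise, pays a penalty of order \(\sigma^2\) on each coordinate, whatever the design. The reciprocal rule of the RIVAL therefore asks for a large increase of every irrelevant weight. If the increase is capped, all these weights reach the cap and remain deterministic, so the bound can be applied again.

Section II gives the resulting guarantee. Section III proves lower bounds for a class of schemes that includes the adaptive Lasso, multi-stage convex relaxation, and the local linear approximation of SCAD and MCP. All proofs are in the Appendix.

## II. RIVAL WITH A RATE LIMIT

The algorithm is stated first, followed by its convergence properties.

**Rate-limited RIVAL.** Choose \(\lambda>0\), \(w_0>0\) and \(\rho>1\).

Step 1: Put \(w_j(0)=w_0\) for all \(j\), and \(k=0\).

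Step 2: Let \(\beta(k)\) be any minimizer of (2) with weights \(w(k)\).

Step 3: With the convention \(1/0=\infty\), put
\[ w_j(k+1)=\min\{1/|\beta_j(k)|,\ \rho\, w_j(k)\}. \tag{4}\]

Step 4: Increase \(k\) by one and return to Step 2.

The limit in (4) replaces both the averaging and the deletion used in [1]. It is related to the regularized weights of [7] and to the gradual decrease of the regularizing constant in [8]. Below, \(Q(z)=P(N(0,1)>z)\).

**Theorem 2.1:** Let \(v\sim N(0,\sigma^2I)\), and let \(X\) be any matrix with unit columns and \(\kappa<\infty\). Let \(z>0\), and take
\[ \lambda=2\rho\sigma^2z^2,\qquad w_0\le\frac1{\rho\sigma z\kappa}. \]
Let \(k_0\) be the least integer \(k\ge0\) with \(\rho^{k+1}\sigma zw_0>2\). Assume that \(t_j>2z\) for all \(j\in A^*\), and that
\[ \sum_{j\in A^*}\frac1{t_j-2z}\le\frac1{\rho z}. \tag{5}\]
Then, with probability at least \(1-2p(k_0+1)Q(z)\),
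\[ |\beta_j(k)-\beta_j^*|\le2\sigma zs_j<|\beta_j^*|\qquad\forall j\in A^*,\ \forall k\ge0, \]
\[ A(k)=A^*\qquad\forall k\ge k_0 . \]
In particular, fix \(k\ge1\) and \(\bar\kappa\ge\kappa\), and take \(\rho=(3\bar\kappa)^{1/k}\) and \(w_0=1/(\rho\sigma z\bar\kappa)\). Then \(A(k)=A^*\) with probability at least \(1-2p(k+1)Q(z)\), provided that
\[ \min_{j\in A^*}t_j\ge\big(d\,(3\bar\kappa)^{1/k}+2\big)z . \tag{6}\]

Some remarks on the theorem follow.

- Nothing is assumed about collinearity among the irrelevant regressors. They may be linearly dependent, and \(p\) may exceed \(n\).

- The tuning needs no knowledge of \(\beta^*\). Let \(\bar\kappa\) be the sum of all finite \(s_j\), which is computed from \(X\). Take \(\rho=2\) and \(w_0=1/(2\sigma z\bar\kappa)\), so that \(k_0=\lfloor\log_2\bar\kappa\rfloor+2\). With \(z^2=2\log(p(k_0+1)/\alpha)\), the error probability is at most \(\alpha\) once \(\min_{A^*} t_j\ge(2d+2)z\). Collinearity enters this threshold only through \(\log\log\bar\kappa\).

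- When \(X\) has full column rank, testing each least squares coefficient against its standard error, as in [6], needs only \(t_j>2z\). Theorem 3.2 shows that the extra factor \(d\) is a real cost of reweighting by the size of the estimates.

We next treat the algorithm of [1] unchanged. Its weights are \(w_j(k)=\xi_j\bar w_j(k)\), with fixed \(\xi_j>0\) and \(\bar w_j(0)>0\). In [1], \(\xi_j\) is the norm of the \(j\)th column of \(X^TX/n\) and \(\bar w_j(0)=1\). A variable whose estimate vanishes is deleted permanently. For the others,
\[ \bar w_j(k+1)=\frac{q(k)}{|\beta_j(k)|}+(1-q(k))\bar w_j(k),\qquad 0\le q(k)\le1,\quad\sum_kq(k)=\infty . \]
Let \(P_T\) be the orthogonal projection onto the span of the columns indexed by \(T\), and let \(P\) be the projection onto the span of all columns.

**Theorem 2.2:** Let \(X\) have full column rank. Put \(\tau_j=\lambda\xi_j/2\) and \(\tau=\min_j\tau_j\). Assume that

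(a) \(\|(P_{A^*\cup F}-P_{A^*})v\|^2<\tau|F|\) for every nonempty \(F\) disjoint from \(A^*\);

(b) \(|\beta_j^*|\ge2s_j(\|Pv\|+\sqrt\tau)\) for all \(j\in A^*\);

(c) \(\sum_{j\in A^*}\tau_js_j\max\{\bar w_j(0),2/|\beta_j^*|\}\le\sqrt\tau\).

Then the RIVAL satisfies \(|\beta_j(k)-\beta_j^*|\le|\beta_j^*|/2\) for all \(j\in A^*\) and all \(k\), and \(A(k)=A^*\) for all large \(k\).

- Since \(E\|Pv\|^2=p\sigma^2\), we have \(\|Pv\|^2<\tau\), and hence (a), with probability at least \(1-p\sigma^2/\tau\). Suppose that \(p\) and \(\beta^*\) are fixed, the eigenvalues of \(X^TX/n\) stay bounded away from \(0\) and \(\infty\), \(\lambda\to\infty\) and \(\lambda/n\to0\). With the choices of [1], (a)–(c) then hold with probability tending to one. Thus orthogonality can be dropped, as the simulations in [1] suggested.

- For Gaussian noise, a union bound over \(F\) gives (a) with probability at least \(1-1/p\) when \(\tau=16\sigma^2\log p\). With equal \(\xi_j\) and small initial weights, (b) and (c) then ask for \(t_j\) of order \(\sqrt p+d\sqrt{\log p}\). Theorem 2.1 has no term \(\sqrt p\).

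## III. WORST-CASE MODELS

We now give two models that limit all the usual schemes at once. Allow weights in \([0,\infty]\), where an infinite weight forces the coefficient to zero. Call a scheme *order-preserving* if, for all \(j,l\) and \(k\),
\[ |\beta_j(i)|\ge|\beta_l(i)|\ \text{ for all }i<k\quad\Longrightarrow\quad w_j(k)\le w_l(k). \tag{7}\]
For \(k=0\) this says that the scheme starts from an ordinary Lasso or from least squares. Subject to (7), the weights may depend in any way on \(k\), on the data, and even on \(\beta^*\).

The class contains the adaptive Lasso with any exponent, the iterations of [5], [7], [14], and the local linear approximation [18] of any concave penalty from such a start. It also contains rule (4) and the RIVAL with equal \(\xi_j\). Each of these may be retuned by an oracle at every step. In both models we take \(\sigma=1\).

**Model 1 (many scales).** Fix \(k\ge1\). Put \(m=2^k\), \(D_{-1}=-1\) and \(D_l=2^l-1\) for \(l=0,\dots,k\). Each level \(l\) has two relevant coefficients \(a_l,b_l\). There are \(m\) irrelevant coefficients \(\gamma_1,\dots,\gamma_m\), which we express through their interpolating polynomial,
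\[ \gamma_i=\sum_{h=0}^{m-1}x_hi^h . \]
Put \(\mu_l=R^{l-k}\), where \(R\ge1\). The entries of \(X\beta\) at level \(l\) are
\[ a_l-b_l,\qquad \mu_l\Big(\frac{a_l+b_l}M+\frac{x_{D_l}}{C_0}\Big),\qquad \mu_lx_h\quad(D_{l-1}<h\le D_l). \tag{8}\]
We call these the difference row, the sum row and the polynomial rows. The matrix is square and invertible, with \(p=2^k+2k+2\). The true values are \(a_l=b_l=Mt/\mu_l\) and \(\gamma=0\). The parameters \(M,C_0,R,t\) are chosen in the Appendix. Finally, the columns are normalized.

**Theorem 3.1:** For every \(k\ge1\) there is \(c_k>0\) with the following property. For all \(z\ge1\) and \(\bar\kappa\ge1/c_k\), Model 1 can be chosen so that
\[ \kappa\le\bar\kappa,\qquad \min_{j\in A^*}t_j\ge c_k\,\bar\kappa^{1/k}z, \]
and, on an event of probability at least \(c_kQ(z)^{k+1}\), every order-preserving scheme has \(A(i)\ne A^*\) for all \(i=0,\dots,k\).

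Compare this with (6), in the dimensions of Model 1, for large \(\bar\kappa\) and small \(\alpha\). The signal needed to guarantee error probability \(\alpha\) after \(k\) reweightings is
\[ \min_{A^*} t_j\asymp\bar\kappa^{1/k}\sqrt{\log(1/\alpha)}, \]
with constants depending only on \(k\). Every additional iteration therefore lowers the order of the worst-case requirement, and rule (4) attains the best exponent for each \(k\). The adaptive Lasso is the case \(k=1\).

**Model 2 (one proxy).** Let \(d\ge4\) and \(\varepsilon=d^{-4}\), and let \(e,f,e_1,\dots,e_d\) be orthonormal. The relevant columns are \(X_1,\dots,X_d\) and the only irrelevant column is \(X_0\), where
\[ X_j=\sqrt{1-1/d}\;f+\frac{e_j}{\sqrt d},\qquad X_0=c\sum_{j=1}^dX_j+\varepsilon e,\qquad c=\sqrt{\frac{1-\varepsilon^2}{d^2-d+1}} . \]
All columns have unit norm. Put \(\beta_j^*=ts_j\) for \(j\ge1\), so that \(t_j=t\).

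**Theorem 3.2:** In Model 2, \(\kappa\le2d^4\). If \(t\ge d\), then on an event of probability at least \(\frac12Q(t/(d-1))\), every order-preserving scheme has \(A(k)\ne A^*\) for all \(k\ge0\).

To compare with Theorem 2.1, fix \(p>d\ge4\), \(t\ge d\) and \(\bar\kappa\ge2d^4\). Consider all Gaussian problems with \(p\) unit columns, \(d\) relevant variables, \(\min_{A^*} t_j\ge t\) and \(\kappa\le\bar\kappa\). Let \(\mathcal E\) be the best worst-case error probability of an order-preserving scheme with any number of iterations. Pad Model 2 with orthogonal columns, and apply Theorem 2.1 with \(\rho=1+1/d\) and \(z=t/(d+3)\). This gives
\[ \tfrac12\,Q\Big(\frac t{d-1}\Big)\ \le\ \mathcal E\ \le\ 2p\big(2+(d+1)\log2\bar\kappa\big)\,Q\Big(\frac t{d+3}\Big). \]
Hence, if \(d\to\infty\) and \(t^2/d^2\gg\log(p\log\bar\kappa)\),
\[ \mathcal E=\exp\Big(-(1+o(1))\frac{t^2}{2d^2}\Big), \]
and the rate-limited RIVAL attains this exponent.

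## IV. CONCLUDING REMARKS

Lasso iterations on a fixed record overcome any degree of collinearity. The worst-case cost in signal strength is of order \(\kappa^{1/k}\) after \(k\) reweightings, and a factor \(d\) remains however long one iterates.

The two factors are proved necessary separately, and we do not claim that their product is. The relevant coefficients must be estimable, so the results do not replace restricted eigenvalue theory for generic designs with \(p>n\). We have not determined whether the unmodified RIVAL needs the term \(\sqrt p\).

## V. APPENDIX

Put \(\theta_j=\lambda w_j/2\). A vector \(\beta\) minimizes (2) if and only if its residual \(r=y-X\beta\) satisfies
\[ |X_j^Tr|\le\theta_j\ \text{ for all }j,\qquad X_j^Tr=\theta_j\operatorname{sgn}\beta_j\ \text{ when }\beta_j\ne0 . \tag{9}\]
The fit \(X\beta\) is unique. Since \(r^TX\beta\ge0\), both \(\|r\|\) and \(\|X\beta\|\) are at most \(\|y\|\).

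When \(s_j<\infty\), let \(\phi_j\) be \(s_j^2\) times the component of \(X_j\) orthogonal to the other columns. Then
\[ \|\phi_j\|=s_j,\qquad \phi_j^TX\delta=\delta_j\quad\text{for all }\delta . \tag{10}\]

We use the Gaussian isoperimetric inequality [4], [11] in the following form. If \(v\sim N(0,\sigma^2I)\) and \(E\) is closed with \(P(v\in E)\ge1/2\), then \(P(\operatorname{dist}(v,E)>\sigma z)\le Q(z)\) for all \(z>0\). Gaussian concentration was applied to the Lipschitz map from the noise to the penalized fit in [2]. Part (a) below concerns the coefficients, which have no design-free Lipschitz constant.

**Lemma 5.1:** Fix any matrix \(X\) and weights \(\theta_j\in[0,\infty)\). For \(x\in\mathbb R^n\), let \(\mathcal M(x)\) be the set of minimizers of
\[ \tfrac12\|x-X\delta\|^2+\sum_j\theta_j|\delta_j|, \]
and let \(f(x)\) be their common fit. Let \(v\sim N(0,\sigma^2I)\) and \(z>0\).

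(a) For each \(j\), with probability at least \(1-2Q(z)\),
\[ \theta_j|\delta_j|\le\tfrac14(\sigma z+\|u\|)^2\quad\text{for all }u\in\mathbb R^n\text{ and all }\delta\in\mathcal M(v+u). \]

(b) For each \(\phi\in\mathbb R^n\), with probability at least \(1-2Q(z)\),
\[ |\phi^Tf(v+u)|\le\|\phi\|(\sigma z+\|u\|)\quad\text{for all }u\in\mathbb R^n . \]

*Proof:* Put \(r(x)=x-f(x)\) and \(g(x)=X^Tr(x)\). For \(\delta\in\mathcal M(x)\) and \(\delta'\in\mathcal M(x')\),
\[ \sum_i\big(g_i(x)-g_i(x')\big)(\delta_i-\delta_i')=\big(r(x)-r(x')\big)^T\big(f(x)-f(x')\big)\le\tfrac14\|x-x'\|^2, \tag{11}\]
because the two vectors in the middle add up to \(x-x'\). By (9), every term on the left is nonnegative. The middle expression is therefore nonnegative, which implies that \(f\) is 1-Lipschitz. By uniqueness of the fit, \(f\) and \(g\) are odd.

For (a) we may assume \(\theta_j>0\). The set \(E=\{x:g_j(x)\le0\}\) is closed and \(E\cup(-E)=\mathbb R^n\). By symmetry, \(E\) and \(-E\) each have probability at least \(1/2\). So, with probability at least \(1-2Q(z)\), the point \(v\) is within \(\sigma z\) of both.

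On this event, let \(\delta\in\mathcal M(v+u)\) have \(\delta_j>0\), so that \(g_j(v+u)=\theta_j\). Choose \(x'\in E\) with \(\|v-x'\|\le\sigma z\), and \(\delta'\in\mathcal M(x')\). Since \(g_j(x')\le0\), condition (9) gives \(\delta_j'\le0\). The \(j\)th term of (11), with \(x=v+u\), is thus at least \(\theta_j\delta_j\), which gives the bound. For \(\delta_j<0\), use \(-E\).

For (b), apply the same isoperimetric argument to \(E=\{x:\phi^Tf(x)\le0\}\), and use that \(f\) is 1-Lipschitz. ∎

Part (a) is sharp. For orthonormal \(X\), \(u=0\) and \(\theta_j=\sigma z/2\), the inequality fails with probability exactly \(2Q(z)\).

**Lemma 5.2:** Let \(\kappa<\infty\), and let \(\beta\) minimize (2) with finite weights. Then there is \(u\) with \(\|u\|\le\sum_{j\in A^*}\theta_js_j\) such that \(\delta=\beta-\beta^*\) minimizes
\[ \tfrac12\|v+u-X\delta\|^2+\sum_{j\notin A^*}\theta_j|\delta_j| . \]

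*Proof:* Let \(r=y-X\beta\) and \(u=-\sum_{j\in A^*}(X_j^Tr)\phi_j\). The norm bound follows from (9) and (10). We have \(v+u-X\delta=r+u\). By (10), \(X_j^T(r+u)\) equals \(0\) for \(j\in A^*\) and \(X_j^Tr\) for \(j\notin A^*\). Since \(\delta_j=\beta_j\) for \(j\notin A^*\), the optimality conditions hold. ∎

**Proof of Theorem 2.1:** Put \(\theta^{(k)}=\lambda\rho^kw_0/2\). Let \(\mathcal M_k\) be the solution map of Lemma 5.1 with weight \(0\) on \(A^*\) and weight \(\theta^{(k)}\) elsewhere. These weights are deterministic. Let \(\Omega\) be the event on which the following statements hold.

- For each \(k<k_0\), Lemma 5.1(a) holds for \(\mathcal M_k\) and every \(j\notin A^*\), and Lemma 5.1(b) holds for every \(\phi_j\), \(j\in A^*\).
- \(|X_j^T(I-P_{A^*})v|\le\sigma z\) for \(j\notin A^*\), and \(|\phi_j^TP_{A^*}v|\le\sigma zs_j\) for \(j\in A^*\).

Then \(P(\Omega)\ge1-2p(k_0+1)Q(z)\).

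We claim that on \(\Omega\), for all \(k\ge0\), all \(\|u\|\le\sigma z\) and all \(\delta\in\mathcal M_k(v+u)\),
\[ |\delta_j|\le2\sigma zs_j\quad(j\in A^*),\qquad \theta^{(k)}|\delta_j|\le\sigma^2z^2\quad(j\notin A^*), \tag{12}\]
and that \(\delta\) vanishes outside \(A^*\) if \(k\ge k_0\).

For \(k<k_0\), this follows from Lemma 5.1 and (10). For \(k\ge k_0\) and \(j\notin A^*\), we have
\[ |X_j^T(I-P_{A^*})(v+u)|\le2\sigma z<\theta^{(k)} . \]
By (9), the fit is then \(P_{A^*}(v+u)\), and the strict inequality forces every minimizer to vanish outside \(A^*\). The first bound in (12) follows from (10). This proves the claim.

We now show by induction that on \(\Omega\),
\[ w_j(k)=\rho^kw_0\quad(j\notin A^*),\qquad \frac\lambda2\sum_{j\in A^*}w_j(k)s_j\le\sigma z . \tag{13}\]
For \(k=0\), this is the choice of \(w_0\). Assume (13) at step \(k\). By Lemma 5.2, the claim applies to \(\delta=\beta(k)-\beta^*\). The vector \(u\) depends on the noise, which is allowed because the claim holds for all \(u\) simultaneously.

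For \(j\notin A^*\), (12) gives \(w_j(k)|\beta_j(k)|\le1/\rho\). Hence (4) gives \(w_j(k+1)=\rho w_j(k)\).

For \(j\in A^*\), (12) gives \(|\beta_j(k)|\ge\sigma s_j(t_j-2z)>0\). By (4) and (5),
\[ \frac\lambda2\sum_{j\in A^*}w_j(k+1)s_j\le\rho\sigma z^2\sum_{j\in A^*}\frac1{t_j-2z}\le\sigma z . \]
This completes the induction, and the conclusions follow from the claim.

For the last assertion, \(\rho^{k+1}\sigma zw_0=3\) gives \(k_0\le k\), and (6) implies (5). ∎

**Proof of Theorem 2.2:** Suppose that at step \(k\) the undeleted set is \(T=A^*\cup F\), with \(F\) disjoint from \(A^*\). Suppose also that \(\bar w_j(k)\le\max\{\bar w_j(0),2/|\beta_j^*|\}\) for \(j\in A^*\). Both statements hold for \(k=0\). By (c), \(\sum_{A^*}\theta_js_j\le\sqrt\tau\).

Let \(\beta'\) be supported on \(A^*\), and put \(\delta=\beta(k)-\beta'\). Multiplying (9) by \(\delta_j\), summing over \(T\) and using (10) gives
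\[ \|X\delta\|^2+\sum_{j\in F}\theta_j|\beta_j(k)|\le\big(\|P_T(y-X\beta')\|+\sqrt\tau\big)\|X\delta\| . \tag{14}\]
With \(\beta'=\beta^*\) we get \(\|X\delta\|\le\|Pv\|+\sqrt\tau\). By (10) and (b), \(|\delta_j|\le|\beta_j^*|/2\) on \(A^*\). The two statements therefore hold at step \(k+1\), and so at all steps.

The sets \(F\) decrease. Suppose that they eventually equal a fixed nonempty set \(F\). In (14), take \(\beta'\) to be the least squares estimate on \(A^*\). Then
\[ \frac1{|F|}\sum_{j\in F}\bar w_j(k)|\beta_j(k)|\le\chi:=\frac{\big(\|(P_T-P_{A^*})v\|+\sqrt\tau\big)^2}{4\tau|F|}, \]
and \(\chi<1\) by (a). Using the concavity of the logarithm twice,
\[ \sum_{j\in F}\log\frac{\bar w_j(k+1)}{\bar w_j(k)}\ge q(k)\sum_{j\in F}\log\frac1{\bar w_j(k)|\beta_j(k)|}\ge q(k)|F|\log\frac1\chi . \]
Since \(\sum q(k)=\infty\), the weights on \(F\) are unbounded. But (9) gives \(\theta_j\le\|X_j\|\|y\|\) whenever \(\beta_j(k)\ne0\). This is a contradiction, so \(F\) is eventually empty. ∎

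**Proof of Theorem 3.1:** We work in the coordinates of (8), before normalization. All constants depend only on \(k\).

*Choice of constants.* Put \(C_0=4\sqrt p\), and choose \(\omega\ge1\), \(C_1\ge1\) and \(c_1>0\) as follows.

- For all \(M,R\ge1\), the ratio of any two column norms is at most \(\omega\). This is possible because the entries are bounded, the relevant columns have norm at least \(1\), and the row \(x_{m-1}\) has the nonzero entry \(1/\prod_{i'\ne i}(i-i')\) in the column of \(\gamma_i\).
- Every monic polynomial \(\pi\) of degree less than \(m\), with all roots in \(\{1,\dots,m\}\), has coefficients and values satisfying \(\sum_h|\pi_h|\le C_1\) and \(\sum_{i=1}^m|\pi(i)|\le C_1\).
- If a polynomial of degree at most \(D<m\) has a coefficient of modulus at least \(H\), then it is below \(c_1H\) in modulus at no more than \(D\) of the points \(1,\dots,m\). This follows by inverting finitely many Vandermonde matrices.

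Put \(M=2C_0C_1\omega\) and \(\eta=1/(6C_1)\). Choose \(0<c\le1\) with
\[ 2C_0C_1c\le\tfrac14,\qquad (m^m+\omega M)C_0c\le c_1\eta . \tag{15}\]
Define \(R\) by \(4(k+1)MR^k=\bar\kappa\), and put \(t=cRz\). For large \(\bar\kappa\) we have \(cR\ge1\), so \(R\ge1\) and \(t\ge z\).

Solving (8) for \(a_l\) and \(b_l\) shows that their squared standard errors equal
\[ \tfrac14\big[1+(M/\mu_l)^2(1+C_0^{-2})\big]\le(M/\mu_l)^2 . \]
Thus \(t_j\ge t\). Normalization leaves \(t_j\) unchanged and multiplies these standard errors by at most \(2\), so \(\kappa\le\bar\kappa\).

*The event.* Let the noise lie in \([z,2z]\) in the \(k+1\) polynomial rows of \(x_{D_0},\dots,x_{D_k}\), and in \([0,\eta z]\) in all other rows. As \(z\ge1\), this has probability at least a constant times \(Q(z)^{k+1}\). On this event \(\|y\|\le C_0t\). Every fit and every residual therefore has norm at most \(C_0t\). In particular, every Lasso solution satisfies, at level \(l\),
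\[ |x_h|\le C_0t/\mu_l\quad(D_{l-1}<h\le D_l),\qquad |a_l+b_l|\le2MC_0t/\mu_l . \tag{16}\]

*Step 1: at every iteration, \(a_l\ge b_l\ge0\).* The two columns have equal norms. By induction on the iteration and by (7), their weights satisfy \(\theta\le\theta'\). Given the other coefficients, \((a_l,b_l)\) is the unique minimizer of
\[ \tfrac12\big(U-\zeta(a+b)\big)^2+\tfrac12\big(g-(a-b)\big)^2+\theta|a|+\theta'|b| . \]
Here \(\zeta=\mu_l/M\le1\) and \(0\le g\le\eta z\), while \(U\ge2t-t=t\) by (16).

Replacing \(a+b\) and \(a-b\) by their absolute values increases neither the loss nor the penalty. Hence \(a_l\ge|b_l|\). Let \(r_+\) and \(r_-\) be the residuals in the sum and difference rows. If \(b_l<0\), then (9) gives \(\zeta r_++r_-=\theta\) and \(\zeta r_+-r_-=-\theta'\). Thus \(r_+\le0\le r_-\), and
\[ a_l+b_l\ge U/\zeta>g\ge a_l-b_l, \]
which contradicts \(b_l<0\).

*Step 2: an active pair forces large irrelevant coefficients.* Say that \(\gamma_i\) *dominates* \(b_l\) at an iteration if its modulus is at least that of \(b_l\) after normalization. This holds whenever \(|\gamma_i|\ge\omega b_l\).

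Suppose that all but at most \(D_l\) of the \(\gamma_i\) have dominated \(b_l\) at all earlier iterations, and that \(b_l>0\) at the present one. We show that
\[ \max_{h\le D_l}|x_h|\ge\eta z/\mu_l . \tag{17}\]

Let \(\pi\) be monic of degree \(D_l\), with roots in \(\{1,\dots,m\}\) that include all the exceptional indices. Let \(\delta\) have entries \(\pi(i)\) in the irrelevant coordinates and zero elsewhere. The weight \(\theta'\) of \(b_l\) is finite. By (7), each nonexceptional \(\gamma_i\) has weight at most \(\omega\theta'\). So (9) gives
\[ r^TX\delta\le C_1\omega\theta' . \tag{18}\]
Assume that (17) fails, and split \(r^TX\delta\) by rows.

- Since \(a_l,b_l>0\), we have \(2\zeta r_+=\theta+\theta'\). The sum row of level \(l\) contributes \(\mu_lr_+/C_0\ge M\theta'/(2C_0)=C_1\omega\theta'\).
- The residual in the row of \(x_{D_l}\) is at least \((1-\eta)z\). The residuals in the other polynomial rows of level \(l\) have modulus at most \(2\eta z\). These rows contribute at least \(\mu_lz(1-3\eta C_1)=\mu_lz/2\).
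- The lower levels contribute at most \(2C_1C_0t\mu_l/R\le\mu_lz/4\) in modulus, by (15). The higher levels contribute nothing.

The total exceeds \(C_1\omega\theta'\), contrary to (18). This proves (17).

Now let \(l<k\). By (16), the terms of degree above \(D_l\) contribute at most \(m^mC_0cz/\mu_l\) in modulus to each \(\gamma_i\). By (16) and Step 1, \(b_{l'}\le MC_0cz/\mu_l\) for every \(l'>l\). By (17), the choice of \(c_1\) and (15), all but at most \(D_l\) of the \(\gamma_i\) dominate every \(b_{l'}\), \(l'>l\), at the present iteration.

*Step 3: counting.* At the start, declare every level open, with an empty set \(B_l\) of exceptions. We maintain two properties for each open level \(l\):

- each \(\gamma_i\) with \(i\notin B_l\) has dominated \(b_l\) at all iterations so far;
- \(|B_l|\le D_l\).

If \(b_l=0\) for all open levels at an iteration, change nothing. Otherwise let \(l\) be the lowest open level with \(b_l>0\), and apply Step 2 to it. Close this level, and add the at most \(D_l\) new exceptions to \(B_{l'}\) for all \(l'>l\).

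The open levels \(l'<l\) have \(b_{l'}=0\), so the first property persists. Each level is closed at most once, so \(|B_{l'}|\le\sum_{0\le l<l'}D_l\le D_{l'}\), and the second persists as well.

There are \(k+1\) levels, and each iteration closes at most one. Some level is therefore open at the start of each of the iterations \(0,\dots,k\). At such an iteration, either a relevant coefficient \(b_l\) vanishes, or (17) gives \(\gamma\ne0\). In both cases the selected set differs from \(A^*\). ∎

**Proof of Theorem 3.2:** The Gram matrix of the relevant columns is \(G=(1-1/d)\mathbf 1\mathbf 1^T+I/d\), so \((G^{-1})_{jj}\le d\). We have \(s_j^2=(G^{-1})_{jj}+c^2/\varepsilon^2\), which is the same for all \(j\ge1\). Put \(\Lambda=cd\), \(B=ts_1\) and \(H=t\sqrt d\). For \(d\ge4\), direct calculation gives
\[ \Lambda\ge1+\frac1{4d},\qquad c\le\frac1{d-1/2},\qquad \kappa\le2d^4,\qquad 32H\le\frac{tc}\varepsilon\le B,\qquad B+H\le\frac t{(d-1)\varepsilon} . \]

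Let \(\beta^\circ\) be the least squares estimate on \(A^*\), and put \(g=e^Tv\). These are independent. Consider the event
\[ \max_j|\beta_j^\circ-B|\le H,\qquad \frac t{d-1}\le g\le\frac t2 . \]
Since \(t\ge d\ge4\), we have \(2dQ(t)<0.01\) and \(Q(t/2)\le Q(t/3)/3\). The event therefore has probability at least \(\frac12Q(t/(d-1))\). On it, \(0<\beta_j^\circ\le g/\varepsilon\) for all \(j\).

We claim that if \(\theta_0\le\theta_j\) for all \(j\), then the solution satisfies \(|\beta_j|\le|\beta_0|\) for all \(j\). By (7) and induction, this then holds at every iteration, which excludes \(A(k)=A^*\).

The claim is trivial if \(\theta_0=\infty\). Otherwise, for \(j\ge1\), put \(\Delta_j=\beta_j^\circ-\beta_j-c\beta_0\) and \(u_j=X_j^Tr\). With bars denoting averages over \(j=1,\dots,d\),
\[ u_j=(d-1)\bar\Delta+\Delta_j/d,\qquad X_0^Tr=\Lambda\bar u+\varepsilon(g-\varepsilon\beta_0). \]

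*Case 1: \(\beta_0\ge g/\varepsilon\).* Then \(X_0^Tr=\theta_0\). Hence \(0\le\bar u\le\theta_0+\varepsilon^2\beta_0\) and \(\bar\Delta\ge0\).

If \(\beta_j>0\), then \(u_j\ge\theta_0\), so
\[ \Delta_j=\bar\Delta+d(u_j-\bar u)\ge-d\varepsilon^2\beta_0\ge-c\beta_0 . \]
Thus \(\beta_j\le\beta_j^\circ\le\beta_0\). If \(\beta_j<0\), then \(u_j\le0\), so \(\Delta_j\le0\). Thus \(\beta_j\ge-c\beta_0\ge-\beta_0\).

*Case 2: \(\beta_0<g/\varepsilon\).* Then \(X_0^Tr\le\theta_0\) gives \(\Lambda\bar u<\theta_0\), and hence \(\bar u<\theta_0\). Some \(i\) therefore has \(u_i<\theta_0\le\theta_i\), so \(\beta_i\le0\). Any \(j\) with \(\beta_j>0\) has \(u_j>u_i\), hence \(\Delta_j>\Delta_i\) and \(\beta_j<2H\).

Also \(c\beta_0\le B/2\). So for every \(j\),
\[ \Delta_j\ge B-3H-B/2\ge B/4 . \]
Thus all \(u_j\) are positive, and no \(\beta_j\) with \(j\ge1\) is negative. It follows that \(0\le\beta_j\le2H\), and so \(u_j-\bar u\le4H/d\le H\). On the other hand,
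\[ (\Lambda-1)\bar u\ge\frac{(d-1)B}{16d}>H . \]
Hence \(0<u_j<\Lambda\bar u<\theta_j\), and (9) gives \(\beta_j=0\) for all \(j\ge1\). This proves the claim and the theorem. ∎
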